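# Normalized maximum likelihood in Gaussian linear regression: A short derivation from the volume of a cylinder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giurcăneanu, Razavi and Liski evaluated the twice-normalized maximum likelihood (NML) for Gaussian linear regression with unknown variance and a full-rank $n\times k$ regressor matrix, $1\le k<n$. Their formula covers every constraint on the coefficients whose sublevel sets are convex and have power-law volume. We prove the formula, with both normalizing constants, from the volume of a cylinder in the data space. The proof needs no sufficiency argument, sampling distribution, coarea formula or Fourier inversion, and it does not use convexity.

*Keywords:* Gaussian linear regression; Normalized maximum likelihood; Parametric complexity; Renormalization

## 1. Introductory remarks and problem formulation

Consider measurements $\mathbf y\in\mathbb R^n$ described by

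$$\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim\mathcal N(\mathbf 0,\tau\mathbf I),\tag{1}$$

where $\boldsymbol\beta\in\mathbb R^k$ and $\tau>0$ are unknown. The matrix $\mathbf X\in\mathbb R^{n\times k}$ holds the regressors of one candidate model. Throughout, it has rank $k$, and $1\le k<n$. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the determinant. Volume means Lebesgue measure.

The likelihood is largest at the least-squares values

$$\hat{\boldsymbol\beta}=(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top\mathbf y,\qquad \hat\tau=\|\mathbf y-\mathbf X\hat{\boldsymbol\beta}\|^2/n,\tag{2}$$

provided that $\hat\tau>0$. Its value there is $\ell(\hat\tau)$, where

$$\ell(t)=(2\pi e\,t)^{-n/2}.\tag{3}$$

Shtarkov's NML density [12] would be $\ell(\hat\tau)$ divided by its integral over all $\mathbf y$, but that integral is infinite. Rissanen [10] restricted the data by a lower bound on $\hat\tau$ and an ellipsoidal bound on $\hat{\boldsymbol\beta}$. He then fitted the two bounds to the data and normalized again. Liski and Liski [7] treated other ellipsoids. The main result of Giurcăneanu, Razavi and Liski [4, Eqs. (14), (19) and (20)] is the formula for a general constraint, and this is the result we prove.

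The derivation in [4, Appendix A] uses the method of [1,10]. It factors the density through the sufficient statistic $(\hat{\boldsymbol\beta},\hat\tau)$, invokes the independence of the two estimates, and inserts their normal and chi-square densities. It then integrates a conditional density over each set on which the estimates are constant. Suzuki, Fukuzawa and Yamanishi [13] pointed out that a step of this kind needs justification, because such sets have volume zero. They supplied one by the coarea formula; see also [6] for non-smooth estimators. Another general method uses Fourier inversion and the characteristic function of the estimator [14]. For orthonormal regressors, Roos, Myllymäki and Rissanen [11] recover Rissanen's criterion with a single normalization. They do so by changing the model, and they do not treat general constraints.

Our starting point is that every integrand and every domain in the problem depends on $\mathbf y$ through just two numbers: $\hat\tau$ and the value of the constraint. It therefore suffices to know the volume of the set on which both lie below given levels. That set is a cylinder. This observation leads to the following results:

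(i) Section 2.1 states the general formula of [4] without its convexity assumption. The complete proof is in Appendix A.

(ii) Sections 2.2 and 2.3 recover the ellipsoidal and rhomboidal criteria.

(iii) Section 3 extends the formula to constraints whose volume increases continuously and strictly from $0$ to $\infty$. It also treats spherically symmetric noise whose maximized likelihood is finite for $\hat\tau>0$.

The ingredients have precedents. Reading a residual sum of squares as a squared radius in the data space goes back to Fisher [3], and the same geometry underlies the chi-square law. Mourtada [9] evaluates NML integrals through volumes when the variance is known. Hutter and Tran [5] take the logarithm of a volume in the data space as the definition of a selection rule. What we add is the reduction of both normalizations to one volume, for which we know no earlier source. The comparisons between criteria and the asymptotic approximations in [4] are outside our scope.

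## 2. Parametric complexity under constraints

### 2.1. General case

Let $\rho:\mathbb R^k\to\mathbb R$ be such that, for all $R>0$, the set $\mathcal B_\rho(R)=\{\mathbf b:\rho(\mathbf b)\le R\}$ is Lebesgue measurable and has volume

$$V_\rho(R)=\eta R^{\zeta k},\tag{4}$$

with constants $\eta,\zeta>0$. Convex sets are Lebesgue measurable, so this includes all the constraints of [4]. We abbreviate $\hat\rho=\rho(\hat{\boldsymbol\beta})$.

For $R,\tau_0>0$, the first normalizing constant is

$$C_\rho(R,\tau_0)=\int_{\{\hat\rho\le R,\ \hat\tau\ge\tau_0\}}\ell(\hat\tau)\,\mathrm d\mathbf y.\tag{5}$$

The tightest bounds that admit the observed data are $R=\hat\rho$ and $\tau_0=\hat\tau$. After substituting them, one normalizes again over

$$\mathcal Y=\{\mathbf y:R_1\le\hat\rho\le R_2,\ \tau_1\le\hat\tau\le\tau_2\},$$

where $0<R_1<R_2$ and $0<\tau_1<\tau_2$. This defines the second constant and the NML density on $\mathcal Y$:

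$$\overline C_\rho=\int_{\mathcal Y}\frac{\ell(\hat\tau)}{C_\rho(\hat\rho,\hat\tau)}\,\mathrm d\mathbf y,\qquad \hat f_\rho(\mathbf y)=\frac{\ell(\hat\tau)}{C_\rho(\hat\rho,\hat\tau)\,\overline C_\rho}.\tag{6}$$

Put $\Lambda=\ln(R_2/R_1)\ln(\tau_2/\tau_1)$.

**Theorem 2.1** ([4], for convex $\mathcal B_\rho(R)$). *If $\mathbf X$ has rank $k$, $1\le k<n$, and $\rho$ satisfies (4), then:*

(a) *For all $R,\tau_0>0$,*

$$C_\rho(R,\tau_0)=\frac{2A_{n,k}}{k}\,\tau_0^{-k/2}\,\eta R^{\zeta k},\qquad A_{n,k}=\frac{|\mathbf X^\top\mathbf X|^{1/2}}{(n\pi)^{k/2}}\,\frac{(n/(2e))^{n/2}}{\Gamma\left(\frac{n-k}2\right)}.$$

(b) $\overline C_\rho=\zeta k^2\Lambda/2$.

(c) *For all $\mathbf y\in\mathcal Y$, we have $-\ln\hat f_\rho(\mathbf y)=L_\rho(\mathbf y)+\frac n2\ln(n\pi)+\ln\Lambda$, where*

$$L_\rho(\mathbf y)=\frac{n-k}2\ln\hat\tau+\zeta k\ln\hat\rho-\ln\Gamma\left(\frac{n-k}2\right)+\ln\frac{\zeta k\,\eta\,|\mathbf X^\top\mathbf X|^{1/2}}{(n\pi)^{k/2}}.\tag{7}$$

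Appendix A contains the proof, which also explains the form of (7). Define

$$W(r,t)=\operatorname{vol}\{\mathbf y:\hat\rho\le r,\ \hat\tau\le t\},\qquad p=\zeta k,\qquad q=\frac{n-k}2.\tag{8}$$

In this notation, parts (a) and (c) read

$$C_\rho(R,\tau_0)=\frac{n-k}{k}\,\ell(\tau_0)\,W(R,\tau_0),\qquad \hat f_\rho(\mathbf y)=\frac1{pq\,\Lambda\,W(\hat\rho,\hat\tau)}.$$

The first identity makes the likelihood cancel in (6). By the second, the code length is $\ln(pq\Lambda)$ plus the log-volume of the smallest cylinder in the family (8) that contains the data.

### 2.2. Ellipsoidal constraint and Rissanen formula

Take $\rho(\mathbf b)=\mathbf b^\top\mathbf Q\mathbf b/n$, with $\mathbf Q$ symmetric and positive definite. Then $\mathcal B_\rho(R)$ is the image under $\mathbf Q^{-1/2}$ of a ball of radius $\sqrt{nR}$. Hence $\zeta=1/2$ and $\eta=(n\pi)^{k/2}/[\Gamma(k/2+1)|\mathbf Q|^{1/2}]$, and (7) becomes

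$$L_\rho(\mathbf y)=q\ln\hat\tau+\frac k2\ln\frac{\hat{\boldsymbol\beta}^\top\mathbf Q\hat{\boldsymbol\beta}}n-\ln\Gamma(q)-\ln\Gamma\left(\frac k2\right)+\frac12\ln\frac{|\mathbf X^\top\mathbf X|}{|\mathbf Q|}.$$

Rissanen's criterion [10] is the case $\mathbf Q=\mathbf X^\top\mathbf X$. The two criteria of [7] are the cases $\mathbf Q=\mathbf I$ and $\mathbf Q=(\mathbf X^\top\mathbf X)^2$.

### 2.3. Rhomboidal constraint

Take $\rho(\mathbf b)=\|\mathbf b\|_1$. The set $\mathcal B_\rho(R)$ consists of $2^k$ simplices, each of volume $R^k/k!$. Thus $\zeta=1$ and $\eta=2^k/k!$, and

$$L_\rho(\mathbf y)=q\ln\hat\tau+\frac k2\ln\frac{\|\hat{\boldsymbol\beta}\|_1^2}n-\ln\Gamma(q)-\ln\Gamma(k)+\frac12\ln\frac{4^k|\mathbf X^\top\mathbf X|}{\pi^k}.$$

Twice this expression is the criterion of [4, Section 2.3], before Stirling's approximation is applied.

## 3. Other constraints and other noise densities

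Only the nested sets $\mathcal B_\rho(R)$ matter in the construction, and not how they are labelled. Also, the proof of (b) and (c) uses nothing about $\ell(t)$ except that it is proportional to $t^{-n/2}$. Each observation gives an extension.

**Proposition 3.1.** *Let $\mathbf X$ have rank $k$, with $1\le k<n$.*

(a) *Replace (4) by the assumption that $V_\rho$ is an increasing bijection of $(0,\infty)$ onto itself. Then, for $\mathbf y\in\mathcal Y$,*

$$\frac1{\hat f_\rho(\mathbf y)}=\frac{|\mathbf X^\top\mathbf X|^{1/2}\,V_\rho(\hat\rho)\,(n\pi\hat\tau)^q}{\Gamma(q)}\,\ln\frac{V_\rho(R_2)}{V_\rho(R_1)}\,\ln\frac{\tau_2}{\tau_1}.$$

(b) *Assume (4), and let the density of the data be $\tau^{-n/2}\phi(\|\mathbf y-\mathbf X\boldsymbol\beta\|^2/\tau)$, where $M=\sup_{s>0}s^{n/2}\phi(s)<\infty$. Keep the constraints in terms of the least-squares statistics (2), and replace $\ell(\hat\tau)$ in (5) and (6) by the supremum of the new likelihood. Then parts (b) and (c) of Theorem 2.1 hold unchanged.*

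The proof is given in Appendix B. Maruyama and Strawderman [8] established analogous invariance under spherically symmetric noise for BIC and for certain Bayes factors.

## 4. Conclusions

Under (4), the general NML formula follows from the volume of a cylinder and from integrals of powers. The volume replaces the sufficiency factorization, the independence theorem and the two sampling densities used in [4]. No integral over a level set occurs, so the justification in [13] is not needed either. The second constant is obtained without knowing any Gamma function or determinant, because the volume cancels from its integrand.

## Appendix A. Proof of Theorem 2.1

*The volume.* Write $\mathbf y=\mathbf X\hat{\boldsymbol\beta}+\mathbf e$. The residual $\mathbf e$ ranges over the orthogonal complement of the column space of $\mathbf X$, which has dimension $2q$, and $\|\mathbf e\|^2=n\hat\tau$. For $r,t>0$, the set in (8) is therefore the orthogonal product of $\mathbf X\mathcal B_\rho(r)$ and a ball of radius $\sqrt{nt}$. The map $\mathbf X$ multiplies $k$-dimensional volumes by $|\mathbf X^\top\mathbf X|^{1/2}$, so

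$$W(r,t)=|\mathbf X^\top\mathbf X|^{1/2}\,\eta r^p\cdot\frac{(n\pi t)^q}{\Gamma(q+1)}.\tag{A.1}$$

Letting $r\to0$ or $t\to0$ shows that $\hat\rho>0$ and $\hat\tau>0$ for almost all $\mathbf y$. Thus the image of Lebesgue measure under $\mathbf y\mapsto(\hat\rho,\hat\tau)$ gives mass $W(r,t)$ to each rectangle $(0,r]\times(0,t]$. So does the measure with density $\partial^2W/\partial r\,\partial t=pq\,W/(rt)$. The two measures are therefore equal, and for every Borel function $h\ge0$ on $(0,\infty)^2$,

$$\int h(\hat\rho,\hat\tau)\,\mathrm d\mathbf y=pq\int_0^\infty\!\!\int_0^\infty h(r,t)\,W(r,t)\,\frac{\mathrm dr}r\,\frac{\mathrm dt}t.\tag{A.2}$$

*The first constant.* By (3) and (A.1), $\ell(t)W(r,t)$ is a constant multiple of $r^pt^{-k/2}$. Hence (A.2) gives

$$C_\rho(R,\tau_0)=pq\int_{\tau_0}^\infty\!\int_0^R\ell(t)W(r,t)\,\frac{\mathrm dr}r\,\frac{\mathrm dt}t=\frac{2q}k\,\ell(\tau_0)\,W(R,\tau_0).\tag{A.3}$$

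This is (a), because $\Gamma(q+1)=q\Gamma(q)$ and $(n\pi)^q(2\pi e)^{-n/2}=(n\pi)^{-k/2}(n/(2e))^{n/2}$.

*The second constant.* By (A.3), the integrand in (6) is $k/[2qW(\hat\rho,\hat\tau)]$. The factor $W$ now cancels in (A.2), which proves (b):

$$\overline C_\rho=\frac{kp}2\int_{\tau_1}^{\tau_2}\!\int_{R_1}^{R_2}\frac{\mathrm dr}r\,\frac{\mathrm dt}t=\frac{kp}2\,\Lambda.$$

*The code length.* Dividing $\overline C_\rho$ by the same integrand, we get

$$\frac1{\hat f_\rho(\mathbf y)}=pq\,\Lambda\,W(\hat\rho,\hat\tau)=\Lambda\,\frac{p\,\eta\,|\mathbf X^\top\mathbf X|^{1/2}(n\pi)^q}{\Gamma(q)}\,\hat\rho^{\,p}\,\hat\tau^{\,q}.\tag{A.4}$$

Taking logarithms gives (c). $\square$

*Standard facts used above.* Besides the behavior of volume under products and linear maps, the proof uses two facts.

- Two Borel measures on $(0,\infty)^2$ are equal if they take the same finite value on every rectangle $(0,r]\times(0,t]$. This is a case of the uniqueness theorem for measures [2, Theorem 10.3]. These rectangles generate the Borel sets, so the measurability of the cylinders also gives that of $\mathbf y\mapsto(\hat\rho,\hat\tau)$.
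- The unit ball of $\mathbb R^{2q}$ has volume $\omega=\pi^q/\Gamma(q+1)$. For completeness, the classical verification is to write $e^{-\|\mathbf z\|^2}=\int_{\|\mathbf z\|^2}^\infty e^{-s}\,\mathrm ds$ and integrate over $\mathbf z$. This gives $\pi^q=\int_0^\infty e^{-s}\omega s^q\,\mathrm ds=\omega\,\Gamma(q+1)$.

## Appendix B. Proof of Proposition 3.1

(a) Let $\rho^*=V_\rho\circ\rho$ where $\rho>0$, and $\rho^*=0$ elsewhere. For $v>0$, the set $\{\rho^*\le v\}=\mathcal B_\rho(V_\rho^{-1}(v))$ has volume $v$. So $\rho^*$ satisfies (4) with $\eta=1$ and $\zeta k=1$. The domains in (5) and (6) do not change when $\rho,R,R_1,R_2$ are replaced by $\rho^*,V_\rho(R),V_\rho(R_1),V_\rho(R_2)$. Now apply (A.4) to $\rho^*$.

(b) Let $\hat\tau>0$ and $S=\|\mathbf y-\mathbf X\boldsymbol\beta\|^2$. With $s=S/\tau$, the likelihood is $S^{-n/2}s^{n/2}\phi(s)$, and its supremum over $\tau$ is $MS^{-n/2}$. The least value of $S$ is $n\hat\tau$, so the supremum over both parameters is $M(n\hat\tau)^{-n/2}$. Here $M>0$, since $\phi$ defines a density. Thus $\ell$, and with it $C_\rho$, is multiplied by a positive constant, which cancels in (6). $\square$

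## References

[1] A. Barron, J. Rissanen, B. Yu, The minimum description length principle in coding and modeling, IEEE Transactions on Information Theory 44 (1998) 2743–2760.

[2] P. Billingsley, Probability and Measure, third ed., Wiley, 1995.

[3] R.A. Fisher, Frequency distribution of the values of the correlation coefficient in samples from an indefinitely large population, Biometrika 10 (1915) 507–521.

[4] C.D. Giurcăneanu, S.A. Razavi, A. Liski, Variable selection in linear regression: Several approaches based on normalized maximum likelihood, Signal Processing 91 (2011) 1671–1692.

[5] M. Hutter, M.-N. Tran, Model selection with the loss rank principle, arXiv:1003.0516, 2010.

[6] T. Lau, G.P.T. Choi, The normalized maximum likelihood for regular non-smooth models: Measure-theoretic foundations and geometric sampling, arXiv:2605.24477, 2026.

[7] E. Liski, A. Liski, Minimum description length model selection in Gaussian regression under data constraints, in: B. Schipp, W. Krämer (Eds.), Statistical Inference, Econometric Analysis and Matrix Algebra, Springer, 2009, pp. 201–208.

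[8] Y. Maruyama, W.E. Strawderman, Robust Bayesian variable selection with sub-harmonic priors, arXiv:1009.1926, 2010.

[9] J. Mourtada, Universal coding, intrinsic volumes, and metric complexity, arXiv:2303.07279, 2023.

[10] J. Rissanen, MDL denoising, IEEE Transactions on Information Theory 46 (2000) 2537–2543.

[11] T. Roos, P. Myllymäki, J. Rissanen, MDL denoising revisited, IEEE Transactions on Signal Processing 57 (2009) 3347–3360.

[12] Yu.M. Shtarkov, Universal sequential coding of single messages, Problemy Peredachi Informatsii 23 (3) (1987) 3–17.

[13] A. Suzuki, K. Fukuzawa, K. Yamanishi, Foundation of calculating normalized maximum likelihood for continuous probability models, arXiv:2409.08387, 2024.

[14] A. Suzuki, K. Yamanishi, Exact calculation of normalized maximum likelihood code length using Fourier analysis, arXiv:1801.03705, 2018.
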